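# Single-site improvement of particle smoothers: a convergence rate free of the likelihood and of the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A degenerate population of particle paths can be repaired by single-site Metropolis-within-Gibbs passes. We show that, on data generated by the model, the number of passes required can be bounded in terms of the hidden signal alone. The bound holds for every observation density and needs no compactness, log-concavity or geometric ergodicity of the sampler. Consider a nonlinear autoregression with Gaussian noise and linear growth coefficient $\phi<1$. Whatever the horizon $T$, $N^{(1+\phi)/(1-\phi)+\varepsilon}$ passes make $N$ copies of one posterior path as accurate for marginal smoothing as $N$ independent draws, and one run gives confidence intervals. From a warm start, $T^{(1+\phi)/(1-\phi)+\varepsilon}$ passes mix the whole path. A power law is unavoidable: with a quadratic observation equation, neither exponent can be smaller than $2\phi/(1-\phi)$, which is exactly one less.

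## 1. Introduction

A *hidden Markov model* consists of a Markov chain $\{X_t\}_{t\ge0}$, the signal, and of observations $\{Y_t\}_{t\ge0}$ that are independent given the signal. The signal takes values in a standard Borel space $\mathbb X$. It has initial density $\chi_0$ and transition densities $m_t(x_{t-1},x_t)$ with respect to a $\sigma$-finite measure, written $\mathrm dx$. The density of $X_t$ is denoted by $\chi_t$. Given the signal, $Y_t$ has density $g_t(X_t,\cdot)$ with respect to another $\sigma$-finite measure. We call $(g_t)$ the *observation model*. Nothing is assumed about it: the $g_t$ may vanish, be unbounded or have any number of modes.

Our target is the law $\Pi$ of $X=X_{0:T}$ given $Y=Y_{0:T}$. The Filter-Smoother of Kitagawa (1996) approximates $\Pi$ by the ancestral paths of a particle filter, which coincide far from the final time. Building on Gilks and Berzuini (2001), Dubarry and Douc (2011) restore diversity by running a single-site sampler, of the kind introduced by Carlin et al. (1992), from each of the $N$ paths. They fix the data and assume that the sampler is geometrically ergodic with some rate $\beta$. They then prove a central limit theorem with the variance of independent draws after a number of passes of order $\ln N/\ln(1/\beta)$. Their experiments suggest that moving one component at a time suffices even on long records. Their theorem leaves this open, since nothing is known there about $\beta$.

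Quantitative results obtained before and since restrict the posterior. Pitt and Shephard (1999) compute rates in Gaussian models. Ascolani et al. (2024) treat log-concave targets, and Goyal et al. (2025) treat regular targets satisfying an isoperimetric inequality. Gao et al. (2026) obtain subgeometric rates for samplers with two components. Bounds that are stable in $T$ are known for blocked and particle Gibbs samplers (Singh et al., 2017; Karjalainen et al., 2023). They require strong mixing conditions on both $m_t$ and $g_t$, which essentially force a compact state space.

Two lines of work are closer to ours. Lindsten et al. (2015) reach non-compact models by letting the data be random, as we do. They study particle Gibbs with a number of particles growing with $T$, under moment conditions involving $g_t$. In disordered spin systems, rare regions of the environment are known to slow down local dynamics (Zegarlinski, 1994). In particular, El Alaoui et al. (2023) prove algebraic relaxation for the random field Ising model under a spatial mixing assumption, with a prefactor polynomial in the volume.

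Can an observation model make single-site moves useless? How many passes does a degenerate population need on a long record? We prove that the rate at which the passes restore diversity is bounded by a function of the signal only. For autoregressive signals the worst rate is polynomial, and we locate the exponent of the number of passes in an interval of length one. To our knowledge, these are the first convergence rates for the single-site sampler on a non-compact space that hold for all likelihoods.

The proofs rest on two facts about a pair of independent draws from $\Pi$. Exchanging components between them does not change the product of their likelihoods. Moreover, once the data are averaged out, each of them has the law of the signal (the Nishimori identity). We combine these facts with the complementary path argument of Jerrum and Sinclair (1989), used for spin systems by Berger et al. (2005), and with the cluster swapping of Sheffield (2005).

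Section 2 describes the algorithm and the quantity that governs its error. Section 3 states the general results. Section 4 gives upper and lower bounds for autoregressions. Most proofs are in the Appendix.

## 2. Improvement of a degenerate population

Throughout, $(X,Y)$ follows the model. Test functions may depend on both $X$ and $Y$. We write $\|\cdot\|_p$ for the $L^p$ norm under their joint law, and $\|\cdot\|=\|\cdot\|_2$.

Let $Q_t$ be the Metropolis-Hastings update of component $t$, with target $\Pi$ and a proposal density $r_t(x_{t-1},x_{t+1};\cdot)$ that may depend on $Y$. A *pass* updates the components from $T$ down to $0$, so its kernel is $Q=Q_TQ_{T-1}\cdots Q_0$. Its adjoint $Q^*$ is the forward pass. The following is assumed in all upper bounds.

**(A1)** There is $\tau\ge1$ such that, for every $t$, the full conditional density of $X_t$ under $\Pi$ is at most $\tau r_t$.

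The Gibbs sampler is the case $\tau=1$.

Given paths $\xi^1,\dots,\xi^N$, the algorithm of Dubarry and Douc (2011) runs $K$ passes independently from each of them and returns
$$
\hat H=\frac1N\sum_{i=1}^N H(\xi^i[K]),\qquad \hat\sigma^2=\frac1N\sum_{i=1}^N\big(H(\xi^i[K])-\hat H\big)^2 .
$$
We suppose that the initial population comes with a random variable $\Lambda\ge0$ such that
$$
\mathbb E[\Lambda F(\xi^i)\mid Y]=\Pi F\qquad\text{for all } i \text{ and all } F\ge0. \tag{1}
$$
This holds for the Filter-Smoother followed by multinomial resampling, with $\Lambda$ the ratio of the estimated likelihood to the true one (Del Moral, 2004, Chapter 7). It also holds, with $\Lambda=1$, for $N$ copies of a single draw from $\Pi$. Define the *residual variance*
$$
\mathcal V_K(H)=\mathbb E\big[\operatorname{Var}_\Pi(Q^KH)\big].
$$

**Proposition 1.** *Under (1), for every $H\in L^2$,*
$$
\mathbb E\big[\Lambda(\hat H-\Pi H)^2\big]\le \frac{\mathbb E[\operatorname{Var}_\Pi H]}{N}+\Big(1-\frac1N\Big)\mathcal V_K(H),
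$$
*with equality when $\xi^1=\dots=\xi^N$.*

*Proof.* Condition on $Y$, $\Lambda$ and the initial population. The squared bias is at most $N^{-1}\sum_i(Q^KH(\xi^i)-\Pi H)^2$, with equality for identical paths. The variance is $N^{-2}\sum_i[Q^KH^2-(Q^KH)^2](\xi^i)$. Multiply by $\Lambda$ and apply (1). $\square$

Thus $\mathcal V_K$ is the cost of complete degeneracy that remains after $K$ passes.

## 3. Properties of the improvement passes

Unless stated otherwise, $c$ denotes a finite positive constant that depends only on the law of the signal, on $\tau$ and on the exponents in the statement. It does not depend on $T$ or on the observation model. A function is *local at $t$* if it depends only on $(X_{t-1},X_t,Y)$, or on $(X_0,Y)$ when $t=0$.

### 3.1. Convergence for every observation model

Call a set $C\subset\mathbb X$ *regular* if there are constants such that $0<m_-\le m_t\le m_+<\infty$ on $C\times C$ for all $t$. Put $\epsilon(C)=\sup_t\mathbb P(X_t\notin C)$.

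**(A2)** There are regular sets $C$ with $\epsilon(C)$ arbitrarily small.

Every stationary chain on $\mathbb R^d$ with a continuous positive transition density satisfies (A2).

**Theorem 1.** *Assume (A1) and (A2). There is a sequence $\delta_K\to0$, depending only on the law of the signal and on $\tau$, such that $\mathcal V_K(h)\le\delta_K$ for every $T$, every observation model and every local $h$ with $|h|\le1$.*

*Proof.* See Appendix B. $\square$

Some positivity is needed. On a finite space, suppose that $m_t(x,z')=m_t(x',z)=0$ while the transitions $x\to z$ and $x'\to z'$ both occur. Observing that $X_{t-1}\in\{x,x'\}$ and $X_t\in\{z,z'\}$ then freezes these two components.

### 3.2. Rate of convergence

For a regular set $C$, let $\kappa(C)$ be the infimum of the numbers $\kappa\ge1$ with the following property. For each $t$ there is a measurable function $A_t$ such that, for all $x,z,x',z'\in C$,
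$$
m_t(x',z)\,m_t(x,z')\le A_t(x',z')\,m_t(x,z),\qquad \iint_{C^2}A_t(x',z')\chi_{t-1}(x')\,\mathrm dx'\mathrm dz'\le\kappa. \tag{2}
$$
Since $C$ has measure at most $1/m_-$, the choice $A_t=m_+^2/m_-$ gives $\kappa(C)\le(m_+/m_-)^2$. Define
$$
\omega(K)=\inf_{C\text{ regular}}\Big\{\epsilon(C)+\frac{\kappa(C)}K\Big\}.
$$
This function involves only the signal, and it tends to zero under (A2). To obtain a rate we ask that the signal return often to some regular set.

**(A3)** There are a regular set $C_0$ and a constant $c_0$ such that, for all $s\ge0$ and $\ell\ge1$,
$$
\mathbb P\big(\#\{u\in[s,s+\ell]:X_u\notin C_0\}>\ell/8\big)\le c_0e^{-\ell/c_0}.
$$

Let $\mathcal F_s=\sigma(Y,X_{0:s})$, with $\mathcal F_s=\sigma(Y)$ for $s<0$ and $\mathcal F_s=\mathcal F_T$ for $s>T$. Set $d_sH=\mathbb E[H|\mathcal F_s]-\mathbb E[H|\mathcal F_{s-1}]$. Our main result is the following.

**Theorem 2.** *Assume (A1) and (A3). Let $2<q\le\infty$ and $0<b<1-2/q$. For every $T$, every observation model, every $K\ge1$ and every $H\in L^q$,*
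$$
\mathcal V_K(H)\le c\,\omega(K)^b\sum_{s=0}^T\|d_sH\|_q^2. \tag{3}
$$
*If each $h_t$ is local at $t$, then*
$$
\mathcal V_K\Big(\sum_{t=0}^Th_t\Big)\le c\,\omega(K)^b\sum_{t=0}^T\|h_t\|_q^2. \tag{4}
$$
*Both bounds also hold for the forward pass.*

*Proof.* See Appendix B. $\square$

For one local function, (4) is free of $T$. For a smoothed additive functional it is linear in $T$, as the posterior variance typically is. Inequality (3) also controls the law of the whole path. Write $\|\nu-\Pi\|_{\mathrm{TV}}=\sup_A|\nu(A)-\Pi(A)|$.

**Corollary 1.** *Assume (A1) and (A3). Let $\nu$ be an initial law, possibly depending on $Y$, with $\mathrm d\nu/\mathrm d\Pi\le M$. For every $b\in(0,1)$,*
$$
\mathbb E\|\nu Q^K-\Pi\|_{\mathrm{TV}}^2\le cM^2(T+1)\,\omega(K)^b .
$$

*Proof.* Let $H=\mathrm d\nu/\mathrm d\Pi$. The density of $\nu Q^K$ is $(Q^*)^KH$, so the squared distance is at most $\operatorname{Var}_\Pi((Q^*)^KH)$. Apply (3) with $q=\infty$ and $|d_sH|\le M$. $\square$

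### 3.3. Central limit theorem

Consider a sequence of experiments with the same signal law and the same $\tau$, in which $N\to\infty$. The horizon, the observation model, the test function and $K$ may all vary with $N$.

**Theorem 3.** *Assume (A1), (A3) and (1). Suppose that $|H|\le1$, and that $1/\Lambda$ and $1/\operatorname{Var}_\Pi H$ are bounded in probability. Suppose that, for some $b\in(0,1)$, either $H$ is local and $N\omega(K)^b\to0$, or $N(T+1)\omega(K)^b\to0$. Then*
$$
\sqrt N\,(\hat H-\Pi H)/\hat\sigma\ \xrightarrow{\ \mathcal D\ }\ \mathcal N(0,1).
$$

*Proof.* See Appendix C. $\square$

For marginal smoothing, the single-run confidence interval is therefore valid after a number of passes that depends neither on $T$ nor on the likelihood.

## 4. Examples

### 4.1. Nonlinear autoregressions

Let $\mathbb X=\mathbb R^d$, $0<\phi<1$, and
$$
X_t=\Psi_t(X_{t-1})+U_t,\qquad |\Psi_t(x)|\le\phi|x|+L_0. \tag{5}
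$$
The $U_t$ are independent standard Gaussian vectors. The initial state is independent of them and Gaussian with covariance $vI$, where $0<v\le(1-\phi^2)^{-1}$. The maps $\Psi_t$ need only be measurable. After rescaling, (5) contains the signals of both models of Dubarry and Douc (2011). It also contains the benchmark signal of Kitagawa (1996), with $\phi=1/2$.

**Theorem 4.** *Consider the signal (5) and any observation model.*

*(i) Assumption (A3) holds, and $\omega(K)\le cK^{-a}$ for every $a<(1-\phi)/(1+\phi)$.*

*(ii) For the fully adapted Filter-Smoother with $n$ particles and every $\gamma\in(0,1)$,*
$$
\mathbb E|\Lambda-1|\le c\,\big((T+1)n^{-\gamma}\big)^{1/2}.
$$

*Proof.* See Appendix D. $\square$

This gives a guarantee for the complete algorithm. Run the filter with $n\ge(T+1)^{1+\varepsilon}$ particles, $n\to\infty$, resample $N$ paths, and apply
$$
K\ge N^{\frac{1+\phi}{1-\phi}+\varepsilon}
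$$
passes satisfying (A1). Theorem 3 then applies to every bounded local function with nondegenerate posterior variance, whatever the likelihood. By Corollary 1, $T^{(1+\phi)/(1-\phi)+\varepsilon}$ passes mix the whole path from any start with bounded density.

### 4.2. A quadratic observation equation

These powers cannot be replaced by logarithms. Consider the stationary scalar model
$$
X_t=\phi X_{t-1}+U_t,\qquad Y_t=X_t^2+V_t, \tag{6}
$$
with independent standard Gaussian noises.

**Theorem 5.** *Consider (6) with arbitrary proposals, and let $a>(1-\phi)/(2\phi)$.*

*(i) There is $K_0=K_0(\phi,a)$ such that $\mathcal V_K(\operatorname{sign}X_t)\ge K^{-a}$ for all $K\ge K_0$ and $0\le t<T$. For the Gibbs sampler, also $\mathcal V_K(\sum_t\operatorname{sign}X_t)\ge TK^{-a}$.*

*(ii) If $T\to\infty$ and $K\le T^{1/a}$, there are initial laws with $\mathrm d\nu/\mathrm d\Pi\le2$ such that $\mathbb P(\|\nu Q^K-\Pi\|_{\mathrm{TV}}\ge1/3)\to1$.*

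*Proof.* See Appendix E. $\square$

By Proposition 1, $N$ copies of one posterior path need $N^{2\phi/(1-\phi)-o(1)}$ passes to come within a constant factor of the mean square error of independent draws. For the worst likelihood, the exponent in $N$ and the exponent of the warm-start mixing time in $T$ therefore both lie in
$$
\Big[\frac{2\phi}{1-\phi},\ \frac{2\phi}{1-\phi}+1\Big].
$$
For $\phi=0.9$ this is $[18,19]$. The ratio of the endpoints tends to one as $\phi\to1$, so Theorem 2 is false for every $b>1$.

### 4.3. A sampler that is not geometrically ergodic

Take the signal in (6) with $\phi>1/2$ and $T\ge1$. Let $R_j=j!$, $I_j=[R_j,R_j+1)$ and $S=\bigcup_jI_j$. For $y\in\mathbb Z$, set $g(x,y)=\mathbf 1\{\lfloor x\rfloor=y\}$ if $x\notin S$, and $g(x,y)=2^{-|y|}/3$ if $x\in S$. Fix any data. In this paragraph the constants may depend on them.

On $B_j=I_j^{T+1}$, each full conditional is proportional to $g$ times a Gaussian density with mean $\vartheta R_j+O(1)$, where $\vartheta\in\{\phi,2\phi/(1+\phi^2)\}\subset(1/2,1)$. This mean is at distance $(1-\vartheta)R_j+O(1)$ from $I_j$, and at distance at least $(\vartheta-o(1))R_j$ from the rest of the support. A Gibbs update thus leaves $B_j$ with probability at most $e^{-R_j^2/c}$ for large $j$. Also $\Pi(B_j)\ge e^{-cR_j^2}$.

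Suppose that $|Q^k(x,B_j)-\Pi(B_j)|\le\beta^kV(x)$ with $\beta<1$ and $\Pi V<\infty$. Averaging over $B_j$ gives
$$
1-k(T+1)e^{-R_j^2/c}-\Pi(B_j)\le\beta^ke^{cR_j^2}\,\Pi V,
$$
which fails for $k=R_j^3$ and large $j$. The geometric ergodicity assumption of Dubarry and Douc (2011) is thus violated for every data record, while Theorems 1 to 4 apply.

## 5. Conclusion

On data from the model, no likelihood can prevent single-site passes from repairing path degeneracy, provided that the signal satisfies (A2) and the proposals satisfy (A1). For stable autoregressions the number of passes is polynomial in the accuracy and does not grow with the horizon. Its exponent is large for persistent signals, and model (6) shows that this is a property of the sampler. Two consecutive large observations trap the sign of the path, and a long record contains such a pair.

The results have three limits. They concern data drawn from the model, and the same traps rule out a rate valid for every record. They require a start satisfying (1) or having a bounded density, which is the role of the particle filter, and our guarantee for that filter uses slightly more than $T$ particles. Finally, we have not determined the exact worst-case exponent within the interval of Section 4.2.

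# Appendix

## A. Three lemmas

Let $P_t=\mathbb E[\,\cdot\mid Y,(X_u)_{u\ne t}]$, $D_t=I-P_t$ and $\mathcal E(f)=\sum_t\|D_tf\|^2$.

The first lemma compares the ordered pass with $\mathcal E$. Its proof combines the detectability argument of Anshu et al. (2016) with the numerical range approach of Delyon and Delyon (1999). We use the theorem of Crouzeix and Palencia (2017): for a bounded operator $S$ on a complex Hilbert space and a polynomial $\mathsf p$,
$$
\|\mathsf p(S)\|\le(1+\sqrt2)\sup_{\|f\|=1}|\mathsf p(\langle Sf,f\rangle)| .
$$

**Lemma 1.** *Under (A1), $\mathcal E(Q^Kf)\le612\,\tau^2\|f\|^2/K$. The same holds for $Q^*$.*

*Proof.* The operator $Q_t$ is self-adjoint, satisfies $Q_tP_t=P_tQ_t=P_t$, and commutes with $P_u$ when $|u-t|\ge2$. By (A1), $Q_t\ge P_t/\tau$ as kernels. The remainder is $1-1/\tau$ times a $\Pi$-invariant Markov kernel, so $\|Q_tD_tf\|\le(1-1/\tau)\|D_tf\|$. Hence
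$$
\|f\|^2-\|Q_tf\|^2=\|D_tf\|^2-\|Q_tD_tf\|^2\ge\|D_tf\|^2/\tau .
$$
For complex-valued $f$, set $f_{-1}=f$ and $f_t=Q_tf_{t-1}$, so that $f_T=Qf$. Put $e_t=\|D_tf_{t-1}\|$, $e_{T+1}=0$ and $\Delta(f)=\|f\|^2-\|Qf\|^2$. Then $\sum_te_t^2\le\tau\Delta(f)$.

The difference $f_{t-1}-f_t$ lies in the range of $D_t$ and has norm at most $2e_t$. Also $\|D_tf_t\|\le e_t$. Since $D_t$ commutes with $Q_{t+2},\dots,Q_T$, we get $\|D_tQf\|\le e_t+2e_{t+1}$. Therefore
$$
\mathcal E(Qf)\le9\tau\Delta(f),\qquad |\langle f-Qf,Qf\rangle|\le\sum_t2e_t\|D_tQf\|\le6\tau\Delta(f).
$$
Let $\|f\|=1$ and $z=\langle Qf,f\rangle$. The second bound reads $|z-\|Qf\|^2|\le6\tau\Delta(f)$, so
$$
|1-z|\le7\tau\Delta(f)\le7\tau(1-|z|^2)\le14\tau(1-|z|).
$$
It follows that $|z^{K-1}(1-z)|\le14\tau/K$, and then that $\|Q^{K-1}(I-Q)\|\le34\tau/K$. Finally, for any $f$,
$$
\mathcal E(Q^Kf)\le9\tau\Delta(Q^{K-1}f)\le18\tau\|f\|\,\|Q^{K-1}(I-Q)f\|.
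$$
Reversing the indices gives the result for $Q^*$. $\square$

The second lemma bounds posterior correlations. For two paths $X,X'$, put
$$
\alpha_u=1\wedge\frac{m_{u+1}(X_u,X'_{u+1})\,m_{u+1}(X'_u,X_{u+1})}{m_{u+1}(X_u,X_{u+1})\,m_{u+1}(X'_u,X'_{u+1})},\qquad \theta(\ell)=\sup\mathbb E\prod_{u=s}^{s+\ell-1}(1-\alpha_u).
$$
The supremum is over $s$ and over all couplings of two copies of the signal, and $\theta(0)=1$.

Let $C$ be regular. If each path is outside $C$ at no more than $\ell/8$ times of $[s,s+\ell]$, then at least $\ell/2$ of the $\alpha_u$ are at least $(m_-/m_+)^2$. Thus
$$
\theta(\ell)\le2\sup_s\mathbb P\big(\#\{u\in[s,s+\ell]:X_u\notin C\}>\ell/8\big)+(1-m_-^2/m_+^2)^{\ell/2}.
$$
By Markov's inequality the first term is at most $32\epsilon(C)$. Hence $\theta(\ell)\to0$ under (A2), and $\theta(\ell)\le ce^{-\ell/c}$ under (A3).

**Lemma 2.** *Let $-1\le r<s\le s+\ell\le T$ and $1/p_1+1/p_2<1$. Let $F$ be $\mathcal F_s$-measurable with $\mathbb E[F|\mathcal F_r]=0$, and let $G$ be a function of $(Y,X_{0:r},X_{s+\ell:T})$. Then*
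$$
|\mathbb E[FG]|\le2\|F\|_{p_1}\|G\|_{p_2}\,\theta(\ell)^{1-1/p_1-1/p_2}.
$$

*Proof.* Let $X'$ be a conditionally independent copy of $X$ given $\mathcal F_r$. It has the law of the signal. With $\Xi=(F(X)-F(X'))(G(X)-G(X'))$, we have $2\mathbb E[FG]=\mathbb E\,\Xi$. Insert the identity
$$
1=\prod_{u=s}^{s+\ell-1}(1-\alpha_u)+\sum_{u=s}^{s+\ell-1}\alpha_u\prod_{v=s}^{u-1}(1-\alpha_v).
$$
Fix $u$ and exchange $X_{u+1:T}$ with $X'_{u+1:T}$. In the joint density of $(Y,X,X')$, this changes only the product of the two transition densities from $u$ to $u+1$. That product times $\alpha_u$ is the minimum of its values before and after the exchange, so it is invariant. The $\alpha_v$ with $v<u$ are unchanged, and $\Xi$ changes sign. Each term of the sum therefore contributes zero. Hölder's inequality applied to the remaining term concludes the proof. $\square$

The third lemma is the central step. It connects two posterior draws by single-site changes, at a cost that does not involve the likelihood.

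**Lemma 3.** *Let $B=\{s,\dots,e\}\subset\{0,\dots,T\}$ have at most $\ell$ elements, and let $\mathcal G=\sigma(Y,(X_u)_{u\notin B})$. Let $2<p\le\infty$ and $\psi\in L^p$ with $\mathbb E[\psi|\mathcal G]=0$. For all $f\in L^2$ and $K\ge1$,*
$$
|\mathbb E[\psi f]|\le2\big(2\ell\omega(K)\big)^{\frac12-\frac1p}\|\psi\|_p\Big\{\Big(\ell K\sum_{u\in B}\|D_uf\|^2\Big)^{1/2}+\|f\|\Big\}.
$$

*Proof.* Fix a regular set $C$, and $\kappa$ and $(A_t)$ satisfying (2). Put $\bar\omega=\epsilon(C)+\kappa/K$. Let $X'$ be a conditionally independent copy of $X$ given $\mathcal G$. Then
$$
\mathbb E[\psi f]=\mathbb E\big[\psi(X)(f(X)-f(X'))\big]. \tag{7}
$$
For $s-1\le u\le e$, define the hybrid path $Z^u=(X'_{0:u},X_{u+1:T})$, so that $Z^{s-1}=X$ and $Z^e=X'$. Let $\Omega$ be the event that $X_u,X'_u\in C$ for all $u\in B$.

*The law of a hybrid.* Fix $s\le u<e$. Split the conditioning variables into $O^-=(X_{0:s-1},Y_{0:u})$ and $O^+=(Y_{u+1:T},X_{e+1:T})$, and let $J$ be their joint density. Given $\mathcal G$, the density of $X_B$ is
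$$
\pi(x)=J^{-1}\,J^-(x_{s:u})\,m_{u+1}(x_u,x_{u+1})\,J^+(x_{u+1:e}).
$$
Here $J^-$ is the density of $(O^-,X_{s:u})$, and $J^+$ is the conditional density of $(X_{u+2:e},O^+)$ given $X_{u+1}$. Let $z=(x'_{s:u},x_{u+1:e})$. When all components lie in $C$, (2) gives
$$
\pi(x)\pi(x')\le\pi(z)\,J^{-1}J^-(x_{s:u})\,A_{u+1}(x_u,x'_{u+1})\,J^+(x'_{u+1:e}).
$$
Integrate over the variables $(x_{s:u},x'_{u+1:e})$, which do not appear in $z$. For every $F\ge0$ we obtain
$$
\mathbb E[F(Z^u)\mathbf 1_\Omega\mid\mathcal G]\le W_u\,\mathbb E[F\mid\mathcal G],\qquad W_u=J^{-1}\iint_{C^2}j^-(x)A_{u+1}(x,z')j^+(z')\,\mathrm dx\,\mathrm dz'.
$$
In this formula $j^-$ is the density of $(O^-,X_u)$, and $j^+$ is the conditional density of $O^+$ given $X_{u+1}$.

Taking the expectation of $W_u$ cancels $J$. Then $j^-$ integrates over $O^-$ to $\chi_u$, and $j^+$ integrates over $O^+$ to one. Hence $\mathbb EW_u\le\kappa$, whatever the observation model. The $\mathcal G$-measurable variable $W=1+\sum_{u=s}^{e-1}W_u$ thus satisfies
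$$
\mathbb EW\le\ell\kappa,\qquad \mathbb E[W^{-1}F(Z^v)\mathbf 1_\Omega]\le\mathbb EF\quad(s-1\le v\le e). \tag{8}
$$

*Telescoping.* Let $\Gamma=\Omega\cap\{W\le K\}$. The paths $Z^{u-1}$ and $Z^u$ differ only at $u$, and $P_uf$ does not depend on that component. So
$$
|f(X)-f(X')|\le\sum_{u\in B}\big(|D_uf|(Z^{u-1})+|D_uf|(Z^u)\big).
$$
By the Cauchy-Schwarz inequality and (8), the part of (7) on $\Gamma$ is at most $2\,\mathbb E[\psi^2(W\wedge K)]^{1/2}\sum_{u\in B}\|D_uf\|$ in absolute value. Hölder's inequality gives
$$
\mathbb E[\psi^2(W\wedge K)]\le K\|\psi\|_p^2(\mathbb EW/K)^{1-2/p}\le K\|\psi\|_p^2(\ell\bar\omega)^{1-2/p}.
$$
Both $X$ and $X'$ have the law of the signal, so $\mathbb P(\Gamma^c)\le2\ell\epsilon(C)+\ell\kappa/K\le2\ell\bar\omega$. The part of (7) on $\Gamma^c$ is therefore at most $2\|f\|\|\psi\|_p(2\ell\bar\omega)^{1/2-1/p}$. Add the two bounds and take the infimum over $C$ and $\kappa$. $\square$

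## B. Proof of Theorems 1 and 2

We have $\mathcal V_K(H)^{1/2}=\|Q^K(H-\Pi H)\|$. By duality and Lemma 1, it suffices to bound $|\mathbb E[(H-\Pi H)f]|$ for all $f$ such that
$$
\|f\|\le1,\qquad K\mathcal E(f)\le612\tau^2. \tag{9}
$$
This covers both directions of the pass.

Write $d_s=d_sH$, so that $H-\Pi H=\sum_sd_s$. Define
$$
\rho_{s,\ell}=\mathbb E[d_s\mid Y,X_{0:s-1},X_{s+\ell:T}],\qquad \psi_{s,\ell}=\rho_{s,\ell-1}-\rho_{s,\ell}.
$$
Then $\rho_{s,0}=d_s$, and $\rho_{s,\ell}=0$ when $s+\ell>T$. Thus $d_s=\sum_{\ell\ge1}\psi_{s,\ell}$. The function $\psi_{s,\ell}$ satisfies the hypothesis of Lemma 3 for the block $B_{s,\ell}=[s,s+\ell-1]\cap[0,T]$.

*Proof of (3).* We may take $q<\infty$. Define $p\in(2,q)$ by $b=1-2/p$. Lemma 2 with $r=s-1$ gives
$$
\|\rho_{s,\ell}\|^2=\mathbb E[d_s\rho_{s,\ell}]\le2\|d_s\|_q\|\rho_{s,\ell}\|\,\theta(\ell)^{1/2-1/q}.
$$
Interpolating with $\|\rho_{s,\ell}\|_q\le\|d_s\|_q$ yields
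$$
\|\psi_{s,\ell}\|_p\le ce^{-\ell/c}\|d_s\|_q. \tag{10}
$$

By the Markov property of $\Pi$, $\psi_{s,\ell}$ is $\mathcal F_{s+\ell}$-measurable. It is also centred given $\mathcal F_{s-1}$. Hence $\mathbb E[\psi_{s,\ell}f]=\mathbb E[\psi_{s,\ell}f_{s,\ell}]$, where
$$
f_{s,\ell}=\mathbb E[f|\mathcal F_{s+\ell}]-\mathbb E[f|\mathcal F_{s-1}].
$$
For $u\in B_{s,\ell}$, the operator $D_u$ annihilates the second term. It commutes with $\mathbb E[\,\cdot\,|\mathcal F_{s+\ell}]$, again by the Markov property. So $\|D_uf_{s,\ell}\|\le\|D_uf\|$. Using also the orthogonality of martingale increments,
$$
\sum_s\sum_{u\in B_{s,\ell}}\|D_uf_{s,\ell}\|^2\le\ell\,\mathcal E(f),\qquad\sum_s\|f_{s,\ell}\|^2\le(\ell+1)\|f\|^2.
$$
Apply Lemma 3 to each pair $(\psi_{s,\ell},f_{s,\ell})$, and then the Cauchy-Schwarz inequality in $s$. With (9) and (10), this gives
$$
\sum_s|\mathbb E[\psi_{s,\ell}f]|\le c\,\ell^{3/2}e^{-\ell/c}\,\omega(K)^{b/2}\Big(\sum_s\|d_s\|_q^2\Big)^{1/2}.
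$$
Summing over $\ell$ proves (3).

*Proof of (4).* We have $d_sh_t=0$ for $t<s$, and $\|d_sh_t\|_q\le2\|h_t\|_q$ for all $t$. For $t>s$, Lemma 2 gives
$$
\|d_sh_t\|^2=\mathbb E[(d_sh_t)h_t]\le2\|d_sh_t\|\,\|h_t\|_q\,\theta(t-1-s)^{1/2-1/q}.
$$
Fix $q'\in(p,q)$. By interpolation, $\|d_sh_t\|_{q'}\le ce^{-(t-s)/c}\|h_t\|_q$ for $t\ge s$. For $H=\sum_th_t$, Young's convolution inequality gives $\sum_s\|d_sH\|_{q'}^2\le c\sum_t\|h_t\|_q^2$. Apply (3) with $q'$ in place of $q$. $\square$

*Proof of Theorem 1.* Let $H=h$ be local at $t$ with $|h|\le1$, and fix integers $L,n\ge2$. With $F=\mathbb E[h|\mathcal F_{t-L}]-\Pi h$, write
$$
h-\Pi h=F+\sum_{s=(t-L+1)\vee0}^{t}\Big(\rho_{s,n}+\sum_{\ell=1}^n\psi_{s,\ell}\Big).
$$
Lemma 2 gives $\|F\|^2=\mathbb E[Fh]\le4\theta(L-1)$ and $\|\rho_{s,n}\|^2\le8\theta(n)$. Since $|\psi_{s,\ell}|\le4$, Lemma 3 with $p=\infty$ and (9) yield
$$
\mathcal V_K(h)^{1/2}\le2\theta(L-1)^{1/2}+3L\,\theta(n)^{1/2}+cLn^2\omega(K)^{1/2}.
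$$
The right-hand side involves only the signal and $\tau$. Let $K\to\infty$, then $n\to\infty$, then $L\to\infty$. $\square$

## C. Proof of Theorem 3

For $F\in\{H,H^2\}$, let $\Delta_F=N^{-1}\sum_i(Q^KF(\xi^i)-\Pi F)^2$. By (1) and Theorem 2, $\mathbb E[\Lambda\Delta_F]=\mathcal V_K(F)=o(1/N)$. Since $1/\Lambda$ is bounded in probability, $N\Delta_F\to0$ in probability.

Condition on $Y$ and the initial population. The variables $H(\xi^i[K])$ are then independent and bounded. The average of their means is $\Pi H+o_{\mathbb P}(N^{-1/2})$. The average $s^2$ of their variances is $\operatorname{Var}_\Pi H+o_{\mathbb P}(1)$. By the Berry-Esseen theorem, their standardized sum is within Kolmogorov distance $c/(s\sqrt N)$ of $\mathcal N(0,1)$, and this bound tends to zero in probability. Chebyshev's inequality, applied conditionally to the averages of $H$ and $H^2$, gives $\hat\sigma^2=\operatorname{Var}_\Pi H+o_{\mathbb P}(1)$. Slutsky's lemma concludes the proof. $\square$

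## D. Proof of Theorem 4

*Part (i).* Write $X_0=\mathbb EX_0+\sqrt v\,U_0$. Iterating (5),
$$
|X_t|\le c+\phi^t\sqrt v\,|U_0|+\sum_{j<t}\phi^j|U_{t-j}|.
$$
The right-hand side has bounded mean and is a $(1-\phi^2)^{-1/2}$-Lipschitz function of $U_{0:t}$. Gaussian concentration gives
$$
\sup_t\mathbb E\,e^{\gamma|X_t|^2/2}<\infty\qquad\text{for every }\gamma\in(0,1-\phi^2). \tag{11}
$$

By convexity, $|X_u|^2\le\phi|X_{u-1}|^2+(L_0+|U_u|)^2/(1-\phi)$. Summing over $u$,
$$
(1-\phi)\sum_{u=s}^{s+\ell}|X_u|^2\le|X_s|^2+\frac1{1-\phi}\sum_{u=s+1}^{s+\ell}(L_0+|U_u|)^2 .
$$
The terms on the right are independent, so $\mathbb E\exp(\eta\sum_{u=s}^{s+\ell}|X_u|^2)\le c^{\ell+1}$ for some $\eta>0$. The ball $C=\{|x|\le R\}$ is regular, and for this ball the probability in (A3) is at most $c^{\ell+1}e^{-\eta R^2\ell/8}$. Thus (A3) holds for large $R$.

To bound $\kappa(C)$, let $R\ge L_0/(1-\phi)$. For $x,x',z\in C$,
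$$
|z-\Psi_t(x)|^2-|z-\Psi_t(x')|^2\le(R+|\Psi_t(x)|)^2-(R-|\Psi_t(x')|)^2 .
$$
Since $m_t\le1$, the first inequality in (2) holds with
$$
A_t(x',z')=\exp\Big\{\tfrac12\big((1+\phi)R+L_0\big)^2-\tfrac12\big(R-L_0-\phi|x'|\big)^2\Big\}.
$$
For $\gamma$ as in (11), minimizing over $|x'|$ shows that
$$
(R-L_0-\phi|x'|)^2+\gamma|x'|^2\ge\frac{\gamma(R-L_0)^2}{\gamma+\phi^2}\ge\gamma(R-L_0)^2.
$$
For large $K$, choose $R$ so that $((1+\phi)R+L_0)^2=2\ln K$. By (11), both $\epsilon(C)$ and $\kappa(C)/K$ are at most
$$
cR^de^{-\gamma(R-L_0)^2/2}=K^{-\gamma/(1+\phi)^2+o(1)}.
$$
Taking $\gamma$ close to $1-\phi^2$ proves (i).

*Part (ii).* The fully adapted filter draws its particles $\zeta_t^1,\dots,\zeta_t^n$ independently, given the past, from
$$
\Phi_t(x)=z_t^{-1}g_t(x,Y_t)\,\frac1n\sum_jm_t(\zeta_{t-1}^j,x),\qquad \Phi_0(x)=z_0^{-1}g_0(x,Y_0)\chi_0(x).
$$
Here $z_t$ is the normalizing constant. Each particle extends the path of the mixture component from which it is drawn. Put $\hat p_t=z_0\cdots z_t$, and write $p(\cdot)$ for densities of the observations, so that $\Lambda=\hat p_T/p(Y)$. By induction on $t$, $\mathbb E[\hat p_t\Phi_t(x)\mid Y]$ is the joint density of $(X_t,Y_{0:t})$ at $(x,Y_{0:t})$.

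Let $\beta_t(x)=p(Y_{t+1:T}\mid X_t=x)$, with $\beta_T=1$, and let $w_t=\beta_t/\Phi_t(\beta_t)$. Define $M_{-1}=1$ and
$$
M_t=\frac{\hat p_t}{p(Y)}\,\frac1n\sum_i\beta_t(\zeta_t^i).
$$
Then $M_T=\Lambda$ and $M_{t-1}=\hat p_t\Phi_t(\beta_t)/p(Y)$. So $M_t=M_{t-1}\bar w_t$, where $\bar w_t=n^{-1}\sum_iw_t(\zeta^i_t)$ has mean one given $Y$ and the past. By exchangeability and Jensen's inequality,
$$
\mathbb E[\bar w_t\ln\bar w_t\mid Y,\text{past}]\le\Phi_t\big(w_t\ln(1+w_t/n)\big)\le\gamma^{-1}n^{-\gamma}\Phi_t(w_t^{1+\gamma}).
$$
Introduce the probability measures $\nu_t(F)=\mathbb E[M_{t-1}\Phi_t(w_tF)]$. Summing over $t$,
$$
\mathbb E[\Lambda\ln\Lambda]\le\gamma^{-1}n^{-\gamma}\sum_{t=0}^T\nu_t(w_t^\gamma). \tag{12}
$$

It remains to show that $\nu_t(w_t^\gamma)\le c$. Since $w_T=1$, take $t<T$. Let $S_j=\{j\le|x|<j+1\}$. The identity for $\mathbb E[\hat p_t\Phi_t\mid Y]$ gives $\nu_t(\mathbf 1_{S_j})=\mathbb P(X_t\in S_j)$.

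For $x\in S_j$ we have $m_{t+1}(x,z)\le\bar m_j(z):=\exp\{-(|z|-j-1-L_0)_+^2/2\}$. Hence $\beta_t(x)\le\bar\beta:=\int\bar m_j(z)\,p(Y_{t+1:T}\mid X_{t+1}=z)\,\mathrm dz$. Using $\Phi_t(w_t)=1$ and $\mathbb E[\hat p_t|Y]=p(Y_{0:t})$,
$$
\nu_t(w_t\mathbf 1_{S_j})\le\mathbb E\Big[\frac{p(Y_{0:t})\,\bar\beta}{p(Y)}\Big]\le\int\bar m_j(z)\,\mathrm dz\le c(1+j)^d .
$$
By Hölder's inequality and (11),
$$
\nu_t(w_t^\gamma)\le c\sum_j(1+j)^{d\gamma}\,\mathbb P(X_t\in S_j)^{1-\gamma}\le c .
$$
Insert this in (12) and apply Pinsker's inequality. $\square$

## E. Proof of Theorem 5

Choose $\delta>0$ with $(1+\delta)^4<2\phi a/(1-\phi)$. For $R>0$ and $t<T$, define
$$
E_t=\{Y_t\wedge Y_{t+1}\ge(1+\delta)R^2\},\qquad N_t=\{x:x_tx_{t+1}\le0\}.
$$

*Trapping.* Changing the signs of $x_{t+1:T}$ preserves the likelihood and multiplies the prior density by $e^{-2\phi x_tx_{t+1}}$. Therefore
$$
\Pi(N_t)\le e^{-2\phi R^2}+\Pi(|X_t|\wedge|X_{t+1}|<R).
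$$
Let $\eta_t=\mathbb P(V_t\vee V_{t+1}>\delta R^2\mid Y)$, so that $\mathbb E\eta_t\le2e^{-\delta^2R^4/2}$. On $E_t$, the last term of the display is at most $\eta_t$.

Start the chain from $\Pi$. The path then has law $\Pi$ after every update. If an update changes the sign of component $t$, the path lies in $N_t$ just before or just after it. Hence, on $E_t$, the conditional probability given $Y$ that this sign changes within $K$ passes is at most
$$
q_t:=2K\big(e^{-2\phi R^2}+\eta_t\big). \tag{13}
$$

*Frequency of traps.* Suppose that $X_t\sim\mathcal N(0,v)$. Integrating the joint density over $[r,r+1]^2$ gives
$$
\mathbb P(X_t\wedge X_{t+1}\ge r)\ge\exp\big\{-\tfrac12r^2\,[v^{-1}+(1-\phi)^2]-O(r)\big\}.
$$
For $v=(1-\phi^2)^{-1}$ the bracket equals $2(1-\phi)$. Take $r^2=(1+\delta)R^2$, and note that $V_t,V_{t+1}\ge0$ with probability $1/4$. For large $R$ we obtain
$$
\mathbb P(E_t)\ge p_R:=\exp\{-(1-\phi)(1+\delta)^3R^2\}. \tag{14}
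$$

For a large enough fixed $n$, the same bound holds conditionally on $(X_{0:t-n},V_{0:t-n})$. Indeed, when $X_{t-n}=0$ the variance $v=(1-\phi^{2n})/(1-\phi^2)$ makes the bracket at most $2(1-\phi)(1+\delta)$. A positive $X_{t-n}$ only increases $X_t$ and $X_{t+1}$, and a negative one is handled by symmetry.

*Part (i).* Let $h=\operatorname{sign}X_t$. By symmetry $\Pi h=0$, and $\Pi h^2=1$. On $E_t$, (13) gives $\Pi(hQ^Kh)\ge1-2q_t$. Hence
$$
\operatorname{Var}_\Pi(Q^Kh)\ge[\Pi(hQ^Kh)]^2\ge1-4q_t .
$$
Choose $R$ so that $e^{2\phi R^2}=16K$. Then
$$
\mathcal V_K(h)\ge\tfrac12p_R-16Ke^{-\delta^2R^4/2}.
$$
By the choice of $\delta$, this exceeds $K^{-a}$ for large $K$.

For the additive functional, note that the density of $\Pi$ is a product of one-variable functions and of the factors $e^{\phi x_ux_{u+1}}$. It is therefore multivariate totally positive of order two, so bounded nondecreasing functions have nonnegative covariance under $\Pi$ (Karlin and Rinott, 1980). Each full conditional is stochastically increasing in the neighbouring components, so the Gibbs sampler preserves nondecreasing functions. The variance of $\sum_tQ^K(\operatorname{sign}X_t)$ is thus at least the sum of the variances.

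*Part (ii).* Take $R^2=\ln T/[(1-\phi)(1+\delta)^4]$, so that $p_R=T^{-1/(1+\delta)}$. Apply the conditional form of (14) at the times $t=j(n+1)-1$, $j\ge1$. The probability that no $E_t$ occurs is at most $\exp(-\lfloor T/(n+1)\rfloor p_R)$, which tends to zero.

Let $t^*$ be the first $t$ for which $E_t$ occurs, or $0$ if there is none. It is a function of $Y$. Set $\nu=2\,\mathbf 1\{x_{t^*}>0\}\,\Pi$. When $E_{t^*}$ occurs, (13) gives $\nu Q^K(x_{t^*}>0)\ge1-2q_{t^*}$, so
$$
\|\nu Q^K-\Pi\|_{\mathrm{TV}}\ge\tfrac12-2q_{t^*}.
$$
Finally,
$$
\mathbb E\,q_{t^*}\le2Ke^{-2\phi R^2}+4KTe^{-\delta^2R^4/2}.
$$
For $K\le T^{1/a}$, both terms tend to zero by the choice of $\delta$. $\square$
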